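\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Oldest-Useful Stability\\ in a Complete Homogeneous Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the data dissemination model of Gopalan and Stolyar on a complete graph. Node $u$ creates packets as a Poisson process of rate $\lambda_u$, and every packet must reach every node. Under the \emph{Oldest-Useful} discipline, at each epoch of its own unit-rate Poisson process, a link carries the oldest packet that the sender has and the receiver lacks. Gopalan and Stolyar proved, using fluid limits, that this network is stable when all $\lambda_u<1$, and that the condition is necessary when the rates are equal. We give a short proof of their theorem by exhibiting a Lyapunov function for the Markov chain itself. Its drift is bounded using $\log(1+y)\le y$, and the only result we quote is Foster's criterion. The same computation bounds the mean steady-state backlog, and it extends to unequal capacities $c_{uv}>\lambda_u$.
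\end{abstract}

\section{Introduction}

In a blockchain, or in a peer-to-peer stream, data created at one node has to be copied to all the others over links of limited capacity. Gopalan and Stolyar \cite{GS} model this by a network in which packets arrive at the nodes as Poisson processes, and each link may carry one packet at each epoch of another Poisson process. The first question about such a network is whether it is stable, that is, whether the Markov chain describing it is positive recurrent.

The answer depends on which packet a link chooses to carry. A packet is \emph{useful} on a link if the sender has it and the receiver does not, and the \emph{Oldest-Useful} discipline chooses the oldest such packet. The main theorem of \cite{GS}, Theorem 4.2 there, says that a complete graph with unit capacities is stable under this discipline whenever all arrival rates are less than $1$. For equal arrival rates this is the best possible.

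If link $(u,v)$ carried only packets created at $u$, it would be a stable M/M/1 queue. The difficulty is that it also relays older packets from other sources, and which of these are available at $u$ depends on the rest of the network. We assign weights to the undelivered packets so that a transmission on $(u,v)$ removes a weight at least proportional to the length of that link's own queue, \emph{whatever the source of the packet sent}. The total weight is then a Lyapunov function, and we never need to know which packets are available for relaying.

\subsection{Related Work}

Paper \cite{GSWV} studies oldest-first dissemination as a model of a blockchain. For a general graph with $N$ nodes it bounds the critical arrival rate from both sides in terms of conductance, with a gap of order $\log N$. Paper \cite{MT} proves maximum stability, for a single source, of the discipline that sends a random useful packet.

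Paper \cite{GS} contains the only earlier proof of the theorem that we know of. It uses the fluid limit method \cite{RS,Dai}, with an argument related to that of \cite{Stolyar}. After a reduction by uniform integrability, four lemmas and two propositions deal with the initial packets, construct the fluid limits, and show that in each limit the arrival time of the oldest packet catches up with the current time. We keep two ideas from that proof: a link is diverted from its own packets only by older ones, and the diverted service is recovered by summing over links. We do not use any result of \cite{GS}.

Direct drift arguments are known for other age-based disciplines. In particular, \cite{MMAW} treats the oldest-cell-first rule in a switch with a quadratic Lyapunov function. For the use of drift arguments in place of fluid limits to obtain moment bounds, see, e.g., \cite{SS}. Our weights replace a maximum by the logarithm of a sum of exponentials. This device, and the way we bound its increments, are standard in the analysis of exponential weights \cite[Chapter 2]{CL}. What we add is the choice of the counts to which it is applied, and the summation over undelivered packets.

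\subsection{Contributions of This Paper}

\begin{enumerate}
\item We prove Theorem 4.2 of \cite{GS} in full (Theorem~\ref{thm:main} below). Stability follows from one drift inequality, valid in every state. The proof involves no rescaling, limiting trajectories or laws of large numbers. It also does not need the fact, used in \cite{GS}, that packets from one source are delivered in order.
\item The same inequality gives an explicit bound on the mean steady-state number of packets that a node lacks (Corollary~\ref{cor:mean}).
\item The argument extends to networks where each source has a link to every other node, of capacity greater than the source's arrival rate. It covers a class of disciplines that includes both Oldest-Useful and Selfish (Theorem~\ref{thm:general}).
\end{enumerate}

\subsection{Outline of the Rest of the Paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the theorem and contains its entire proof. Section~\ref{sec:further} gives the two by-products, and Section~\ref{sec:conclusions} concludes.

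\section{Model}
\label{sec:model}

\subsection{Model Definition}

The network is a directed graph $H=(V,E)$ with $N=|V|\ge2$ nodes. Packets arrive at node $u$, their \emph{source}, as a Poisson process of rate $\lambda_u\ge0$. Link $(u,v)\in E$ has a Poisson process of \emph{communication epochs}, whose rate $c_{uv}>0$ is its \emph{capacity}. All these processes are independent. At an epoch of $(u,v)$, one packet that is useful on this link, if there is any, is copied to $v$. Under Oldest-Useful it is the useful packet that entered the network first. Nodes keep their copies, and a packet is deleted once all nodes have it.

The state $X(t)$ is the list of packets in the network, ordered by age, each marked with its source and the set of nodes that have it. For a complete graph this is equivalent to the state used in \cite{GS}. The state space consists of the lists reachable from the empty one. In all networks considered here each source is linked to all other nodes, so any state can be emptied by a finite sequence of epochs. Hence $X(t)$ is an irreducible countable Markov chain. It has finitely many possible jumps from each state, and its total jump rate is at most $R=\sum_u\lambda_u+\sum_{(u,v)}c_{uv}$.

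\begin{definition}
The network is \emph{stable} if $X(t)$ is positive recurrent, or equivalently has a stationary distribution. It is \emph{complete homogeneous} if $H$ is complete and all capacities are equal; we then choose the time unit so that they equal $1$. It is \emph{symmetric} if, in addition, all $\lambda_u$ have a common value $\lambda$.
\end{definition}

These are the assumptions under which the theorem is stated and proved in \cite{GS}. That paper also remarks that its results extend to non-Poisson driving processes, which we do not consider.

\subsection{Basic Notation and Foster's Criterion}

In a given state $x$, let $P_v$ be the set of packets that node $v$ lacks, and let $q_{uv}$ be the number of those whose source is $u$. Thus $|P_v|=\sum_{u\ne v}q_{uv}$. The \emph{drift} of a function $L$ is
\[
GL(x)=\sum_{y\ne x} r(x,y)\,[L(y)-L(x)],
\]
where $r(x,y)$ is the rate of jumps from $x$ to $y$.

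\begin{proposition}[Foster's criterion]
\label{prop:foster}
If a function $L\ge0$ satisfies $GL\le-1$ outside a finite set of states, then $X(t)$ is positive recurrent.
\end{proposition}

This is the classical discrete-time criterion (\cite{Foster}; \cite[Chapter 5]{Bremaud}) applied to the transition matrix $I+G/R$, which has the same stationary distributions as $X(t)$.

\section{Oldest-Useful Stability in a Complete Homogeneous System}
\label{sec:main}

\begin{theorem}[Theorem 4.2 in \cite{GS}]
\label{thm:main}
Let a complete homogeneous network, with unit capacities, operate under Oldest-Useful.\\
(i) If $\lambda_u<1$ for every node $u$, the network is stable.\\
(ii) If the network is symmetric, it is stable if and only if $\lambda<1$.
\end{theorem}

\subsection{Proof Highlights}

A source has all of its own packets, so the $q_{uv}$ packets of $P_v$ with source $u$ are all useful on $(u,v)$. Oldest-Useful therefore has the following property, which is the only one we use.
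\begin{itemize}
\item[$(*)$] If $q_{uv}>0$, then at an epoch of $(u,v)$ a packet is sent that is at least as old as each of these $q_{uv}$ packets.
\end{itemize}
For a packet $p\in P_v$, count the packets of $P_v$ that are no older than $p$, separately for each source, and try the largest count as the weight of $p$. By $(*)$, an epoch of $(u,v)$ removes weight at least $q_{uv}$. The links into $v$ thus remove weight at total rate at least $|P_v|$. If the largest count of $p$ is attained by a single source $u$, then arrivals increase the weight of $p$ at rate $\lambda_u<1$. Apart from the weight of new packets, weight would then be added more slowly than it is removed. The only obstacle is a tie between sources, and smoothing the maximum removes it.

\subsection{The Lyapunov Function and Its Drift}

Suppose that all $\lambda_u<1$. Choose $\rho\in(0,1)$ with $\lambda_u\le\rho$ for all $u$, and put $a=1/\rho$. Fix a node $v$. For $p\in P_v$ and $u\ne v$, let $n_u(p)$ be the number of packets in $P_v$ that have source $u$ and are no older than $p$. (So $p$ is counted under its own source.) Define
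\begin{equation}
\label{eq:L}
Z(p)=\sum_{u\ne v}a^{n_u(p)},
\qquad
L_v=\sum_{p\in P_v}\log Z(p).
\end{equation}
We call $\log Z(p)$ the \emph{weight} of $p$. It is positive, and increasing in each count $n_u(p)$.

\begin{lemma}
\label{lem:drift}
In every state,
\[
GL_v\le b-\varepsilon|P_v|,
\]
where $b=(N-1)\rho\log(N-2+a)$ and $\varepsilon=\log(1/\rho)-(1-\rho)>0$.
\end{lemma}

\begin{proof}
The function $L_v$ depends only on the order and the sources of the packets in $P_v$. It can change only at an epoch of a link into $v$, or at an arrival at a node other than $v$.

\emph{Epochs.} Removing a packet from $P_v$ deletes its weight and increases no other weight. If $q_{uv}>0$, then by $(*)$ the packet $p$ sent on $(u,v)$ has $n_u(p)=q_{uv}$, so its weight is at least $q_{uv}\log a$. Hence an epoch of $(u,v)$ lowers $L_v$ by at least $q_{uv}\log a$, and this is also true when $q_{uv}=0$. The contribution of the epochs to $GL_v$ is therefore at most
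\begin{equation}
\label{eq:epochs}
-\sum_{u\ne v}q_{uv}\log a=-|P_v|\log(1/\rho).
\end{equation}

\emph{Arrivals.} A new packet has weight $\log(N-2+a)$, so the weights of new packets contribute at most $b$. An arrival at $u$ also raises $n_u(p)$ by one for each $p$ already in $P_v$, which adds $(a-1)a^{n_u(p)}$ to $Z(p)$. Since $\log(1+y)\le y$, the resulting contribution of each such $p$ is
\begin{equation}
\label{eq:arrivals}
\sum_{u\ne v}\lambda_u\log\left(1+\frac{(a-1)a^{n_u(p)}}{Z(p)}\right)
\le\rho(a-1)\sum_{u\ne v}\frac{a^{n_u(p)}}{Z(p)}=1-\rho.
\end{equation}

Adding up, $GL_v\le b+(1-\rho)|P_v|-|P_v|\log(1/\rho)$. Finally, $\varepsilon>0$ because $\log\rho<\rho-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Let $L=\sum_vL_v\ge0$. By Lemma~\ref{lem:drift},
\[
GL\le Nb-\varepsilon\sum_v|P_v|.
\]
Every packet in the network belongs to some $P_v$, so $GL\le-1$ whenever there are at least $(Nb+1)/\varepsilon$ packets. Only finitely many states have fewer packets, and Proposition~\ref{prop:foster} applies.

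(ii) Sufficiency is part (i). For necessity, suppose that a stationary distribution exists. Fix $v$, and let $\pi_k$ be the stationary probability that $|P_v|=k$. The quantity $|P_v|$ moves by unit steps, upwards at rate $(N-1)\lambda$ and downwards at rate at most $N-1$. The stationary flows out of and into the set $\{|P_v|\le k\}$ are equal, so $\lambda\pi_k\le\pi_{k+1}$ for all $k\ge0$. If $\lambda\ge1$, the sequence $(\pi_k)$ is non-decreasing and cannot sum to $1$. Hence $\lambda<1$. \qed

\section{Further Results from the Same Computation}
\label{sec:further}

\subsection{Mean Backlog in a Complete Homogeneous System}

\begin{corollary}
\label{cor:mean}
In the setting of Theorem~\ref{thm:main}, let $\rho\in(0,1)$ and suppose that $\lambda_u\le\rho$ for all $u$. Then in steady state, for every node $v$,
\[
\E|P_v|\le\frac{b}{\varepsilon}\le\frac{2(N-1)\rho\log(N-2+1/\rho)}{(1-\rho)^2}.
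\]
\end{corollary}

\begin{proof}
Let $(Y_k)$ be the chain with transition matrix $I+G/R$, started from the empty state. Each $Y_k$ takes finitely many values, and Lemma~\ref{lem:drift} gives
\[
0\le R\,\E L_v(Y_n)=\sum_{k=0}^{n-1}\E\,GL_v(Y_k)\le nb-\varepsilon\sum_{k=0}^{n-1}\E|P_v(Y_k)|.
\]
The average of the distributions of $Y_0,\ldots,Y_{n-1}$ converges to the stationary distribution. Dividing by $n$ and using Fatou's lemma gives the first bound. The second follows from $\varepsilon=\sum_{j\ge2}(1-\rho)^j/j\ge(1-\rho)^2/2$.
\end{proof}

\subsection{Unequal Capacities and Other Disciplines}

Here a discipline is any rule, possibly randomized, that chooses the packet to send as a function of the current state and the link. The \emph{Selfish} discipline of \cite{GS} sends the oldest useful packet created at the sending node whenever there is one, so it has property $(*)$. The next result includes the extension to capacities $c_{uv}\ge1$ that is noted in \cite{GS} after Theorem 4.2.

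\begin{theorem}
\label{thm:general}
Suppose that every node $u$ with $\lambda_u>0$ has a link to every other node $v$, with $c_{uv}>\lambda_u$. Then the network is stable under any discipline with property $(*)$.
\end{theorem}

\begin{proof}
Let $S=\{u:\lambda_u>0\}$, which we may assume non-empty. For $u\in S$ and $v\ne u$ put $a_{uv}=e^{\theta/c_{uv}}$. As $\theta\downarrow0$, we have $\lambda_u(a_{uv}-1)/\theta\to\lambda_u/c_{uv}<1$. We can therefore fix $\theta>0$ such that
\[
\kappa:=\max_{u\in S,\ v\ne u}\lambda_u(a_{uv}-1)<\theta.
\]
Define $L_v$ as in \eqref{eq:L}, but with $Z(p)=\sum_{u\in S\setminus\{v\}}a_{uv}^{n_u(p)}$, and follow the proof of Lemma~\ref{lem:drift}. No epoch increases $L_v$, and the bound \eqref{eq:epochs} becomes
\[
-\sum_{u\in S\setminus\{v\}}c_{uv}q_{uv}\log a_{uv}=-\theta|P_v|.
\]
The bound in \eqref{eq:arrivals} becomes $\sum_{u\in S\setminus\{v\}}\lambda_u(a_{uv}-1)a_{uv}^{n_u(p)}/Z(p)\le\kappa$. The weights of new packets contribute at most $b_v=\sum_{u\in S\setminus\{v\}}\lambda_u\log(N-2+a_{uv})$. Thus $GL_v\le b_v-(\theta-\kappa)|P_v|$, and Proposition~\ref{prop:foster} applies to $\sum_vL_v$ as before.
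\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In a complete homogeneous network with arrival rates below the link capacity, stability of Oldest-Useful follows from a one-step drift computation, carried out for one receiving node at a time. The computation takes no credit for the speed-up that relaying provides, and we do not expect Corollary~\ref{cor:mean} to be sharp in $N$. In particular, it does not settle the conjectures of \cite{GS} on packet delays as $N\to\infty$.

\begin{thebibliography}{99}

\bibitem{Bremaud}
P.~Br\'emaud.
\newblock \emph{Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues}.
\newblock Springer, 1999.

\bibitem{CL}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{Dai}
J.~G. Dai.
\newblock On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models.
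\newblock \emph{Annals of Applied Probability}, 5(1):49--77, 1995.

\bibitem{Foster}
F.~G. Foster.
\newblock On the stochastic matrices associated with certain queuing processes.
\newblock \emph{Annals of Mathematical Statistics}, 24(3):355--360, 1953.

\bibitem{GSWV}
A.~Gopalan, A.~Sankararaman, A.~Walid, and S.~Vishwanath.
\newblock Stability and scalability of blockchain systems.
\newblock \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 4(2), 2020. arXiv:2002.02567.

\bibitem{GS}
A.~Gopalan and A.~L. Stolyar.
\newblock Data flow dissemination in a network.
\newblock \emph{Queueing Systems}, 2023. arXiv:2110.09648. Theorem numbers refer to the arXiv version of September 2023.

\bibitem{MT}
L.~Massouli\'e and A.~Twigg.
\newblock Rate-optimal schemes for peer-to-peer live streaming.
\newblock \emph{Performance Evaluation}, 65, 2008.

\bibitem{MMAW}
N.~McKeown, A.~Mekkittikul, V.~Anantharam, and J.~Walrand.
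\newblock Achieving 100\% throughput in an input-queued switch.
\newblock \emph{IEEE Transactions on Communications}, 47(8):1260--1267, 1999.

\bibitem{RS}
A.~N. Rybko and A.~L. Stolyar.
\newblock Ergodicity of stochastic processes describing the operation of open queueing networks.
\newblock \emph{Problems of Information Transmission}, 28(3):199--220, 1992.

\bibitem{SS}
S.~Shneer and A.~L. Stolyar.
\newblock Stability and moment bounds under utility-maximising service allocations: finite and infinite networks.
\newblock arXiv:1812.01435, 2018.

\bibitem{Stolyar}
A.~L. Stolyar.
\newblock Control of end-to-end delay tails in a multiclass network: LWDF discipline optimality.
\newblock \emph{Annals of Applied Probability}, 13(3):1151--1206, 2003.

\end{thebibliography}

\end{document}
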